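# Sharp Guarantees for Approximating the Value of Adaptively Sampling One of Many Correlated Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cPDE index of Chick, Gans, and Yapar values further sampling in a multiarm clinical trial by sampling one arm adaptively and then selecting among all arms. Its terminal reward is piecewise linear. Its upper bound, cPDEUpper, lets each kink of that reward run a separate trial and pay a share of the sampling cost. We ask how much this relaxation can overstate the index. We assume undiscounted rewards, normal beliefs, and normal outcomes with known variance, and we measure error by the factor by which the adopting population must change to account for it. With $K$ kinks and equal shares, the worst-case factor is $K$. With optimal shares, the worst case over all numbers of arms is $\frac12\ln(1+n)+O(1)$, where $n$ is the effective sample size of the sampled arm. Behind this result is a universal design. For each expected sample size $B\ge1$, one randomized stopping rule comes within a factor $\frac12\ln(1+n/B)+O(1)$ of the best value of sample information for all terminal rewards simultaneously. This factor is optimal up to the additive constant. We also give a closed-form index that is within an absolute constant factor of cPDE. The constants are not optimized.

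**Keywords:** Bayesian • clinical trials • value of information • optimal stopping • knowledge gradient • duality gap

## 1. Introduction

A value-based clinical trial keeps enrolling patients while the information they provide is worth more than it costs. When many related interventions are compared, that worth must be approximated, and the approximation determines when the trial ends.

Fixed look-ahead methods value a predetermined number of further observations (Frazier et al. 2009, Frazier and Powell 2010). Adaptive look-ahead methods solve an optimal stopping problem instead (Chick and Frazier 2012). Chick et al. (2026) discuss the continuing need for better look ahead in stopping decisions.

Chick, Gans, and Yapar (2021), hereafter CGY, extend adaptive look ahead to correlated arms. Their cPDE index is expensive to compute, so they bound it using problems that each have one kink. The lower bound, cPDELower, keeps the most valuable kink. The upper bound, cPDEUpper, divides the sampling cost among the kinks and lets each stop separately. CGY prove that these are bounds, show that the upper bound is convex in the cost shares, and assess accuracy numerically. We know of no worst-case guarantee for either bound.

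The upper bound raises a question of independent interest. A kink is a threshold at which the adoption decision changes, and a sequential design concentrates its observations near the thresholds it was built for. *How much is lost when one stopping rule must serve every threshold?* The same question faces a sponsor who must design a trial before competing treatments or prices are known.

We answer this question up to an additive constant. Table 1 gives the consequences for the indices.

**Table 1.** Worst-Case Ratio to cPDE, as Defined in Section 2.3

| Index | Worst-case ratio |
|---|---|
| Best fixed look ahead, cKG$_*$ | unbounded, even with one kink |
| cPDELower with $K$ kinks | $K$ |
| cPDEUpper with $K$ kinks and equal shares | $K$ |
| cPDEUpper with optimal shares, any number of kinks | $\frac12\ln(1+n)+O(1)$ |
| New closed-form index, any number of kinks | $O(1)$ |

The one-kink problem is the sequential test of Chernoff (1961). Our estimates for a single near or distant kink are finite-sample counterparts of the boundary asymptotics of Breakwell and Chernoff (1964) and Chernoff (1965). The new issue is how different kinks share one stopping time. Our design uses the method of images (Daniels 1982, Lerche 1986), which is related by time inversion to the mixture boundaries of Robbins and Siegmund (1970).

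Comparisons across all decision problems go back to Blackwell (1953). Li and Liu (2026) rank sources of information under sequential sampling, with finitely many states and large budgets, and allow the stopping rule to depend on the decision problem. Here the source is fixed and the stopping rule must be common.

### 1.1. Overview

Section 2 presents the model. Section 3 assesses the existing indices and shows that a simplification of cPDE printed in CGY as an identity holds only as an inequality. Section 4 constructs the universal design and determines the accuracy of optimal cost shares. Section 5 gives the closed-form index, and Section 6 discusses scope. Appendix A collects preliminary facts, and Appendix B contains the proofs.

## 2. Model for Adaptive Look Ahead from a Single Arm

### 2.1. Beliefs and Terminal Reward

There are $M$ arms with unknown means $(\theta_1,\dots,\theta_M)\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$. Fix an arm $i$ whose observations are normal with known variance $\lambda_i$ and cost $c>0$ each. Its *effective sample size* is $n=\lambda_i/\Sigma_{ii}>0$. Put
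$$\theta=(\theta_i-\mu_i)/\sqrt{\lambda_i}\sim\mathcal N(0,\sigma^2),\qquad \sigma=n^{-1/2}.$$
Given $\theta$, the standardized observations are independent $\mathcal N(\theta,1)$ variables. If $S_t$ is the sum of the first $t$, the posterior mean of $\theta$ is
$$Z_t=\frac{S_t}{n+t}\sim\mathcal N(0,\sigma_t^2),\qquad \sigma_t^2=\frac{t}{n(n+t)}.$$

The selected arm treats $P$ patients, and rewards are undiscounted. The posterior mean reward per patient of arm $j$ is $a_j+b_jZ_t$, where $b_j=\sqrt{\lambda_i}\,\Sigma_{ij}/\Sigma_{ii}$. The intercept $a_j$ includes any implementation cost per patient and is held fixed when we vary $P$.

The envelope $\max_j(a_j+b_jz)$ is an affine function plus
$$f(z)=\sum_{l=1}^K w_l\,k_{d_l}(z),\qquad k_d(z)=\begin{cases}(z-d)^+,&d\ge0,\\(d-z)^+,&d<0.\end{cases}\tag{1}$$
It has $K\le M-1$ *kinks* $d_l$ with weights $w_l>0$, and we assume $K\ge1$. We call the list $(d_l,w_l)$ an *instance*.

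Every list of distinct kinks arises from a positive definite prior. To see this, choose $K+1$ lines with the required envelope, one of slope $\sqrt{\lambda_i}$ for arm $i$, and add independent normal noise to the means of the other arms. Our upper bounds also allow repeated kinks.

### 2.2. Designs and the cPDE Index

A *design* is an integer-valued stopping time $T\ge0$ with $\mathbb ET<\infty$. It may use independent randomization. Its value of sample information for a kink at $d$ is
$$g_T(d)=\mathbb E\,k_d(Z_T).$$
Let $\phi$, $\Phi$, and $\psi(x)=\phi(x)-x(1-\Phi(x))$ be the standard normal density, distribution function, and loss function. A fixed sample size $m$ and perfect information have the values
$$g_m(d)=\sigma_m\psi(|d|/\sigma_m),\qquad g_\infty(d)=\sigma\psi(|d|/\sigma).$$

Because $\mathbb EZ_T=0$, the cPDE stopping index in Equation (14) of CGY is
$$V(P)=\sup_T\Big\{P\sum_l w_l\,g_T(d_l)-c\,\mathbb ET\Big\}.\tag{2}$$
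Randomization does not change this supremum. An index calls for further sampling when it is positive.

### 2.3. Comparator Indices and Their Accuracy

Let $v_l(P,c')=\sup_T\{Pw_lg_T(d_l)-c'\mathbb ET\}$. For shares $\alpha_l\ge0$ that sum to one, cPDELower and cPDEUpper are
$$\underline V(P)=\max_l v_l(P,c),\qquad \overline V_{\alpha}(P)=\sum_l v_l(P,\alpha_lc).$$
They satisfy $\underline V\le V\le\overline V_\alpha$. We write $\overline V_{\rm eq}$ for equal shares, the default in CGY, and $\overline V=\min_\alpha\overline V_\alpha$ for optimal shares. The cKG$_*$ index restricts (2) to constant $T$, including zero.

A quotient of two net values is uninformative near a stopping boundary, where one of them vanishes. We therefore say that an index $I$ has *ratio* $\rho\ge1$ if
$$V(P/\rho)\le I(P)\le V(\rho P)\qquad\text{for all }P,c>0.\tag{3}$$
Such an index continues whenever cPDE would continue at sampling cost $\rho c$. It stops whenever cPDE would stop at sampling cost $c/\rho$.

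Throughout, $C$ denotes a positive absolute constant that may change between occurrences. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute.

## 3. How Accurate Are the Existing Indices?

**Proposition 1.** *Fix $n>0$.*

(i) *On instances with $K$ kinks, $\underline V$ and $\overline V_{\rm eq}$ have ratio $K$. For each of them, no smaller ratio holds on all such instances.*

(ii) *No finite ratio holds for cKG$_*$ on all instances with one kink.*

Equations (18)–(20) of CGY, as printed, replace $k_d(z)$ by $(z-|d|)^+$. This folds all kinks to one side of the current mean. For a fixed sample size, symmetry shows that the expectation is unchanged. An adaptive design, however, can exploit having all kinks on one side. Let $V^{\rm fold}$ denote (2) with each $d_l$ replaced by $|d_l|$.

**Proposition 2.** *For every instance, $V(P)\le V^{\rm fold}(P)\le V(2P)$. No constant smaller than $2$ works for all $n$ and all instances.*

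Thus folding can change the index, but only upward and by a bounded ratio. The bounds $\underline V$ and $\overline V_\alpha$ depend on the kink locations only through $|d_l|$, so they are valid for both versions.

## 4. How Much Do Optimal Cost Shares Help?

### 4.1. Cost Shares and a Common Budget

For one kink, define the best value within an expected budget $B$ and the best value per observation:
$$G(d,B)=\sup_{\mathbb ET\le B}g_T(d),\qquad \gamma(d)=\sup_{\mathbb ET>0}\frac{g_T(d)}{\mathbb ET}.$$
A standard Lagrangian argument identifies the optimized bound.

**Proposition 3.** *We have $G(d,B)=B\gamma(d)$ for $0\le B\le1$, and*
$$\overline V(P)=\max_{B\in\{0\}\cup[1,\infty)}\Big\{P\sum_lw_l\,G(d_l,B)-cB\Big\}.\tag{4}$$
*In particular, $\overline V(P)>0$ if and only if $P\sum_lw_l\gamma(d_l)>c$. The shares $\alpha_l\propto w_l\gamma(d_l)$ give the same stopping decision as optimal shares.*

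Optimal shares therefore make the kinks agree on an expected sample size, while each kink spends that budget in its own way.

### 4.2. One Design for All Selection Problems

**Theorem 1.** *Let $n>0$ and $B\ge1$.*

(i) *There are designs $T^+$ and $T^\pm$ that depend only on $(n,B)$, have expected sample size at most $B$, and satisfy*
$$G(d,B)\le\big(\tfrac14\ln(1+n/B)+C\big)\,g_{T^+}(d)\quad\text{for all }d\ge0,$$
$$G(d,B)\le\big(\tfrac12\ln(1+n/B)+C\big)\,g_{T^\pm}(d)\quad\text{for all }d\in\mathbb R.$$

(ii) *Suppose $n>9B$, and put $\Lambda=\frac12\ln(n/(9B))$. For each even $K$, there is an instance with $K$ kinks such that every design with $\mathbb ET\le B$ satisfies*
$$\sum_lw_l\,G(d_l,B)\ge\Big(K\tanh\frac\Lambda K-\frac73\Big)\sum_lw_l\,g_T(d_l).$$

Summing part (i) over kinks shows that $T^\pm$ is within the stated factor of the best design with budget $B$ in every instance. It uses no information about the other arms or their correlations. Letting $K\to\infty$ in part (ii) shows that no design achieves a factor below $\frac12\ln(n/B)-3.44$ for all $d$.

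**4.2.1. The Design.** We describe its main component in continuous time and round up afterward. Define $\ell(B)=0$ and
$$\ell(t)=\Big(\frac{t(t-B)}{B}\ln\frac{t}{t-B}\Big)^{1/2}\quad(t>B),\qquad \eta=\inf\{t\ge B:S_t\le\ell(t)\}.\tag{5}$$
Because $\sqrt{t-B}\le\ell(t)\le\sqrt t$, this rule continues while the $z$-score $S_t/\sqrt t$ stays above a level that approaches one.

A trial that survives to time $n$ receives one confirmation stage:
$$X=\frac{S_n}{\sqrt n},\qquad N=n(2+X^4),\qquad \tau^*=\begin{cases}\eta,&\eta\le n,\\N,&\eta>n.\end{cases}\tag{6}$$
For $n\ge2B$, the design $T^+$ randomizes among $\tau^*$, fixed sample sizes, and taking no sample. For $n<2B$, it randomizes between $N$ and no sample. The design $T^\pm$ applies $T^+$ to $S$ or to $-S$ with equal probability.

**4.2.2. Source of the Logarithm.** A kink with $\sqrt B/n\ll|d|\ll\sigma$ can obtain about $B/(4n^2|d|)$ from its own design. Any one design satisfies $\int g_T\le B/(2n^2)$. Integrating $1/|d|$ over this range gives the lower bound.

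The rule $\tau^*$ serves all positive kinks in this range without first-order waste. The proof shows that the same observations also serve the distant positive kinks, whose values depend on the extreme tail of the prior.

### 4.3. Worst-Case Accuracy of the Optimized Bound

**Theorem 2.** *The smallest ratio of $\overline V$ that holds on all instances with effective sample size $n$ is*
$$R(n)=\tfrac12\ln(1+n)+O(1).$$
*On instances with at most $K$ kinks, the smallest ratio is $\Theta(\min\{K,\ln(2+n)\})$.*

Optimal shares thus give a guarantee that is independent of the number of arms. Their remaining error grows with the information already accumulated, and no choice of shares removes it.

## 5. A Closed-Form Index with Bounded Ratio

A different approximation removes the logarithm. For a positive integer $m$, define
$$h_m(d)=\begin{cases}\sigma_m\,\psi(|d|/\sigma_m),&|d|<m^{-1/2},\\ \sigma\,\psi(|d|/\sigma),&|d|\ge m^{-1/2},\end{cases}$$
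and
$$H(P)=\max_{m\in\{1,2,4,8,\dots\}}\Big(P\sum_lw_l\,h_m(d_l)-cm\Big)^+.\tag{7}$$
This is the knowledge gradient formula with one change. A kink at least one sampling standard error, $m^{-1/2}$, from the current mean receives its value under perfect information.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $n>0$ and every instance,*
$$V(P/C)\le H(P)\le V(CP)\qquad\text{for all }P,c>0.$$

Up to a constant, the theorem identifies what adaptive look ahead adds to fixed look ahead. An expected budget of order $m$ can detect a mean beyond $m^{-1/2}$ with constant probability and then resolve it accurately. Conversely, every design is dominated at all kinks by a weighted sum of these procedures with comparable total cost.

Only values $m\le P\sigma\sum_lw_l/c$ can contribute to (7). The index therefore needs $O(K\ln(2+P\sigma\sum_lw_l/c))$ evaluations of $\psi$ and no free boundary computation.

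## 6. Discussion and Conclusions

Splitting the sampling cost among kinks can be as inaccurate as keeping just one kink if the shares are equal. With optimal shares, the error is governed by the price of using one design for all decision thresholds. That price is logarithmic, with leading constant $1/2$. The closed-form index (7) has a bounded ratio in every instance.

These are worst-case results. The unspecified constants produced by the proofs are large, and we make no claim about which index performs best in a particular trial. The benchmark is the single-arm look ahead (2), so the results do not bound the loss of cPDE relative to the optimal multiarm policy. Discounting, delayed outcomes, and unknown sampling variances are not covered.

## Appendix A. Notation and Preliminary Facts

We write $\mathbb P_\vartheta$ and $\mathbb E_\vartheta$ for probability and expectation given $\theta=\vartheta$. The $\mathcal N(0,t)$ density is $\phi_t$. The *mirror image* of a design applies it to $-S$, which replaces $g_T(d)$ by $g_T(-d)$.

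**Continuous time.** Interpolate the data as $S_t=\theta t+W_t$, where $W$ is a standard Brownian motion, and let $(\mathcal F_t)$ be the observation filtration. A *rule* is a stopping time $\tau$ of this process. The bridges between integer times are independent of $\theta$ and of the discrete data, so they can be simulated. Hence $\lceil\tau\rceil$ is a design whenever $\mathbb E\tau<\infty$.

The process $Z_t=\mathbb E[\theta\mid\mathcal F_t]$ is a continuous martingale with quadratic variation $\sigma_t^2$. By Jensen's inequality,
$$g_\tau\le g_{\tau'}\le g_\infty\qquad\text{if }\tau\le\tau'.\tag{A1}$$

**Second-moment bounds.** We have $\mathbb EZ_\tau^2=\mathbb E\sigma_\tau^2\le\mathbb E\tau/n^2$. Also, $k_d(z)\le\min\{|z|,z^2/(4|d|)\}$ and $\int k_u(z)\,du=z^2/2$. Therefore, if $\mathbb E\tau\le B$,
$$g_\tau(d)\le\min\Big\{\frac{\sqrt B}n,\frac B{4n^2|d|}\Big\},\qquad\int_{\mathbb R}g_\tau(u)\,du\le\frac B{2n^2}.\tag{A2}$$

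**Fixed samples.** If $m\le An$, then $\sigma_m\ge\sqrt m/(n\sqrt{1+A})$. Hence
$$g_m(d)\ge\frac{\psi(\sqrt{1+A})}{\sqrt{1+A}}\cdot\frac{\sqrt m}n\qquad\text{for }|d|\le\frac{\sqrt m}n.\tag{A3}$$
We use this only with absolute constants $A$.

**Mixing.** Let $B\ge1$, and suppose rules $\tau_j$ and weights $\omega_j\ge0$ satisfy $\sum_j\omega_j(B+\mathbb E\tau_j)\le\rho B$. Use $\lceil\tau_j\rceil$ with probability $\omega_j/\rho$, and otherwise take no sample. These probabilities sum to at most one, and the resulting design satisfies
$$\mathbb ET\le B,\qquad\rho\,g_T\ge\sum_j\omega_j\,g_{\tau_j}.\tag{A4}$$

## Appendix B. Proofs of Mathematical Claims

### B.1. Proof of Proposition 3

Conditioning on the randomization writes any design as a mixture of $T=0$ and designs with $T\ge1$. Thus $\gamma(d)$ is a supremum over $T\ge1$, and $0<\gamma(d)\le g_\infty(d)$. By definition, $G(d,B)\le B\gamma(d)$. For $B\le1$, using a design $T\ge1$ with probability $B/\mathbb ET$ gives the reverse inequality.

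The function $G(d,\cdot)$ is bounded, nondecreasing, and concave by mixing. It is linear near zero, so it is continuous. The objective in (4) therefore has a maximizer $B^*$ over $[0,\infty)$. By linearity on $[0,1]$, we may take $B^*=0$ or $B^*\ge1$.

There are supergradients $s_l\ge0$ of $G(d_l,\cdot)$ at $B^*$ with $P\sum_lw_ls_l=c$. For $B^*>0$, this is the first-order condition. For $B^*=0$, we have $P\sum_lw_l\gamma(d_l)\le c$, and every $s_l\ge\gamma(d_l)$ is a supergradient.

Set $\alpha_l=Pw_ls_l/c$. Then
$$v_l(P,\alpha_lc)\le Pw_l\sup_B\{G(d_l,B)-s_lB\}=Pw_lG(d_l,B^*)-\alpha_lcB^*.$$
Conversely, $v_l(P,\alpha_lc)\ge Pw_lG(d_l,B^*)-\alpha_lcB^*$ for every choice of shares. Summing over $l$ proves (4).

The positivity criterion follows from concavity and the slope at zero. If $P\sum_lw_l\gamma(d_l)\le c$, the proportional shares give $\alpha_lc\ge Pw_l\gamma(d_l)$, so every $v_l$ vanishes. Otherwise $\overline V_\alpha\ge\overline V>0$ for all shares. ∎

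### B.2. Lemmas for Theorem 1

The first lemma shows that the confirmation stage (6) recovers a fixed fraction of the value of perfect information, uniformly in the kink.

**Lemma 1.** *There is a nondecreasing function $\chi:[0,\infty)\to(0,1]$, independent of $n$ and tending to one, with the following property. Let $A$ be the sure event or an event $\{S_t>\beta(t)\text{ for all }t\in[m,n]\}$ with $\beta$ continuous. If a rule $\tau$ equals $N$ on $A$, then*
$$g_\tau(d)\ge\chi(d/\sigma)\,\mathbb P_d(A)\,g_\infty(d)\qquad(d\ge0).$$

**Proof.** Put $x=d/\sigma$. Given $\mathcal F_n$, both $\theta$ and $Z_N$ are normal with mean $Z_n=\sigma X/2$. Their variances are
$$s_0^2=\frac{\sigma^2}2,\qquad s_1^2=s_0^2\,\frac{1+X^4}{3+X^4}\ge\frac{\sigma^2}6.$$
In particular, $\ln(s_0/s_1)\le1/(1+X^4)$.

Laplace's bound $(1-\Phi(u))/\phi(u)\le(u^2+2)/(u^3+3u)$ for $u>0$ gives $\phi(u)/\psi(u)\le3+u^2$. This extends to all real $u$ because $\psi(u)\ge\psi(|u|)$. Consequently,
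$$\frac{\partial\ln[s\psi(a/s)]}{\partial\ln s}=\frac{\phi(a/s)}{\psi(a/s)}\le3+\frac{a^2}{s^2}.$$
On $\{X\ge x/2\}$, we have $|d-Z_n|\le2\sigma X$. Integrating from $s_1$ to $s_0$ with $a=d-Z_n$ gives, on this event,
$$\ln\frac{\mathbb E[(\theta-d)^+\mid\mathcal F_n]}{\mathbb E[(Z_N-d)^+\mid\mathcal F_n]}\le\frac{3+24X^2}{1+X^4}\le\frac C{1+x^2}.$$

Let $A'=A\cap\{X\ge x/2\}$. Since $\mathbb P_\vartheta(A')$ is nondecreasing in $\vartheta$,
$$g_\tau(d)\ge e^{-C/(1+x^2)}\,\mathbb E[(\theta-d)^+\mathbb P_\theta(A')]\ge e^{-C/(1+x^2)}\,\mathbb P_d(A')\,g_\infty(d).$$
The Brownian bridge representation shows that $\mathbb P_d(A\mid X)$ is nondecreasing in $X$. Nondecreasing functions of one variable are nonnegatively correlated, and $X\sim\mathcal N(x,1)$ under $\mathbb P_d$. Hence $\mathbb P_d(A')\ge\mathbb P_d(A)\Phi(x/2)$. Take $\chi(x)=\Phi(x/2)e^{-C/(1+x^2)}$. ∎

**Lemma 2.** *Suppose $n\ge2B$. The rule $\tau^*$ satisfies the following.*

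(a) $\mathbb E\tau^*\le\frac12\phi(1)B\ln(n/B)+CB$.

(b) *If $y=nd>0$ and $B\le y^2\le n/2$, then*
$$g_{\tau^*}(d)\ge\frac{\phi(1)B}{2ny}\Big[1-C\Big(\frac B{y^2}+\frac{y^2}n\Big)\Big].$$

(c) *If $d>0$, then $g_{\tau^*}(d)\ge\chi(d/\sigma)(1-e^{-Bd^2/2})\,g_\infty(d)$.*

**Proof.** We first derive the image formula for $\eta$. For $t>B$, put
$$U_t=\frac{\phi_{t-B}(S_t)}{\phi_t(S_t)}=\sqrt{\frac t{t-B}}\exp\Big(-\frac{BS_t^2}{2t(t-B)}\Big).$$
Then $U_t<1$ exactly when $|S_t|>\ell(t)$.

For $B<u<t$, the density of $S_u$ given $\theta$ and the path from time $t$ onward is $\phi_u(z)\phi_{t-u}(S_t-z)/\phi_t(S_t)$. It follows that $U$ is a continuous nonnegative martingale in reversed time. It tends to zero as $u\downarrow B$, because $S_B\ne0$ almost surely.

By optional stopping, given $S_t$ and $\theta$, it stays below one on $(B,t]$ with probability $(1-U_t)^+$. On that event, $S$ keeps its sign. Hence
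$$\mathbb P(\eta>t\mid S_t,\theta)=(1-U_t)^+\,\mathbf 1\{S_t>0\}.\tag{B1}$$

*Part (a).* The inequalities $1-U\le-\ln U$ and $\ln(t/(t-B))\ge B/t$ give
$$(1-U_t)^+\le\frac B{2t}\Big(\frac{S_t^2}{t-B}-1\Big)^+.\tag{B2}$$
Marginally, $S_t=\sqrt{t(1+t/n)}\,\xi$ with $\xi$ standard normal. For $t\ge2B$,
$$\frac{t(1+t/n)}{t-B}\le1+2\Big(\frac Bt+\frac tn\Big).$$
Since $\mathbb E[(\xi^2-1)^+;\xi>0]=\phi(1)$, we obtain
$$\mathbb P(\eta>t)\le\frac B{2t}\Big(\phi(1)+\frac Bt+\frac tn\Big).$$
Integrating over $[2B,n]$ and adding $2B$ bounds $\mathbb E(\eta\wedge n)$ as required. At $t=n$, (B2) is at most $BX^2/n$. Because $X\sim\mathcal N(0,2)$,
$$\mathbb E[N;\eta>n]\le B\,\mathbb E[X^2(2+X^4)]\le CB.$$

*Part (b).* Set $t=y^2+B\le n$, $\epsilon=t/n$, and $y'=(1+\epsilon)y$. The marginal density of $S_t$ is at least $(1+\epsilon)^{-1/2}\phi_t$. By (A1) applied to $\tau^*\wedge t$, and by (B1),
$$
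\begin{aligned}
g_{\tau^*}(d)&\ge\mathbb E[(Z_t-d)^+;\eta>t]\\
&\ge\frac1{n(1+\epsilon)^{3/2}}\int(s-y')^+\big(\phi_t(s)-\phi_{t-B}(s)\big)\,ds\\
&=\frac1{2n(1+\epsilon)^{3/2}}\int_{y^2}^{t}\phi_u(y')\,du
\ \ge\ \frac{B\,\phi(1+\epsilon)}{2n\sqrt t\,(1+\epsilon)^{3/2}}.
\end{aligned}
$$
The equality is the heat equation. Now use $\sqrt t=y\sqrt{1+B/y^2}$ and $\epsilon\le2y^2/n\le1$.

*Part (c).* Under $\mathbb P_d$, we have $S_t/t\to d$, so $U_t\to e^{-Bd^2/2}$. By (B1) and bounded convergence,
$$\mathbb P_d(\eta>n)\ge\lim_{t\to\infty}\mathbb P_d(\eta>t)=1-e^{-Bd^2/2}.$$
Apply Lemma 1. ∎

We next bound the value of an arbitrary design $T$ with $\mathbb ET\le B$ at a distant kink $d\ge4\sigma$. Let $\theta'$ have the prior distribution conditioned on $|\theta|\le2\sigma$, an event of probability greater than $0.95$. Independently, let $\theta^d$ have density proportional to $(\vartheta-d)^+$ times the prior density. Then
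$$\mathbb E[\mathbb E_{\theta'}T]\le B/0.95,\qquad\mathbb E(\theta^d-d)^2\le2\sigma^2.\tag{B3}$$
For the second bound, note that $(\theta^d-d)/\sigma$ has density proportional to $ve^{-v^2/2}e^{-vd/\sigma}$ on $v>0$. It is therefore stochastically smaller than a standard Rayleigh variable, whose second moment is $2$.

Put $p_d(\vartheta)=\mathbb P_\vartheta(T<\infty,Z_T>d)$. Because $Z_T=\mathbb E[\theta\mid\mathcal F_T]$, we have $g_T(d)=\mathbb E[(\theta-d)p_d(\theta)]$. Keep the contributions from $\theta>d$ and $|\theta|\le2\sigma$, and discard the rest, which is nonpositive. Since $0.95(d-2\sigma)\ge\sigma$,
$$0\le\frac{g_T(d)}{g_\infty(d)}\le\mathbb Ep_d(\theta^d)-\frac{\mathbb Ep_d(\theta')}{\psi(d/\sigma)}.\tag{B4}$$

**Lemma 3.** *There is an absolute $x_0\ge4$ such that $G(d,B)\le\min\{1,0.6Bd^2\}\,g_\infty(d)$ whenever $d\ge x_0\sigma$.*

**Proof.** Let $\mathrm{kl}$ denote binary relative entropy. Wald's information inequality (see Kaufmann et al. 2016, Lemma 1) states that, for an event $E$ determined by time $T$,
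$$\mathrm{kl}\big(\mathbb P_{\vartheta'}(E),\mathbb P_\vartheta(E)\big)\le\tfrac12(\vartheta-\vartheta')^2\,\mathbb E_{\vartheta'}T.$$
Write $p=\mathbb Ep_d(\theta^d)$ and $q=\mathbb Ep_d(\theta')$. We may assume $p>0$. Joint convexity of $\mathrm{kl}$ and (B3) give
$$\mathrm{kl}(q,p)\le(d+4\sigma)^2B/1.9.$$
By (B4), $\epsilon=q/p\le\psi(d/\sigma)$. Since $(1-q)\ln\frac{1-q}{1-p}\ge p-q$,
$$\mathrm{kl}(q,p)\ge p\,(1-\epsilon+\epsilon\ln\epsilon).$$
As $d/\sigma\to\infty$, the last factor tends to one uniformly in $T$, $n$, and $B$. Because $1/1.9<0.6$, we get $p\le0.6Bd^2$ for $d/\sigma\ge x_0$. Finally, (B4) gives $g_T(d)\le p\,g_\infty(d)$, and $p\le1$. ∎

### B.3. Proof of Theorem 1

*Part (i).* If $n<2B$, Lemma 1 gives $G(d,B)\le g_\infty(d)\le g_N(d)/\chi(0)$ for $d\ge0$. Also, $\mathbb EN=14n\le28B$. Thus (A4) provides $T^+$ with an absolute factor.

Suppose $n\ge2B$, and put $\kappa=1/(2\phi(1))$. We have $\kappa(1-e^{-1})>1.3$ and $1-e^{-u}\ge(1-e^{-1})\min\{1,u\}$ for $u\ge0$. Increase $x_0$ so that $1.3\chi(x_0)\ge1.2$. Lemmas 2(c) and 3 then give
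$$G(d,B)\le1.2\min\{1,Bd^2/2\}\,g_\infty(d)\le\kappa\,g_{\tau^*}(d)\qquad(d\ge x_0\sigma).\tag{B5}$$

For $y=nd\in[\sqrt B,x_0\sqrt n]$, we claim that
$$G(d,B)-\kappa\,g_{\tau^*}(d)\le\frac{CB}{ny}\Big(\frac B{y^2}+\frac{y^2}n\Big).\tag{B6}$$
Indeed, (A2) gives $G(d,B)\le B/(4ny)$. If $y^2\le n/2$, Lemma 2(b) cancels this leading term. If $y^2>n/2$, the bound on $G$ alone suffices.

Fixed samples cover the remainder. Let $m_j=4^jB$, and let $J$ be the first index with $m_J\ge x_0^2n$, so that $m_J\le4x_0^2n$. For a sufficiently large absolute $C_1$, put
$$\omega_j=C_1\frac B{m_j}\Big(\frac B{m_j}+\frac{m_j}n\Big),\qquad0\le j\le J.$$
If $0\le y\le\sqrt B$, then (A2) and (A3) give $G(d,B)\le\omega_0g_{m_0}(d)$. If $\sqrt{m_j}/2<y\le\sqrt{m_j}$ with $1\le j\le J$, then (A3) shows that the right side of (B6) is at most $\omega_jg_{m_j}(d)$. Together with (B5), this gives
$$G(d,B)\le\kappa\,g_{\tau^*}(d)+\sum_{j=0}^J\omega_j\,g_{m_j}(d)\qquad\text{for all }d\ge0.$$

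Summing two geometric series gives $\sum_j\omega_jm_j\le CB$. By Lemma 2(a),
$$\kappa(B+\mathbb E\tau^*)+\sum_j\omega_j(B+m_j)\le\big(\tfrac14\ln(n/B)+C\big)B.$$
Now (A4) provides $T^+$. Mixing it equally with its mirror image provides $T^\pm$, with twice the factor.

*Part (ii).* Put $a=\sqrt B/n$. Fix $d\in[a,\sigma/3]$, and put $x=d/\sigma$. Write $Z_t=\widetilde W(\sigma_t^2)$ for a standard Brownian motion $\widetilde W$, extended beyond time $\sigma^2$.

Let $\zeta$ be the exit time of $\widetilde W$ from $(-a,2d)$, and let $E$ be the event of exit at $2d$. The classical exit formulas give
$$\mathbb E\zeta=2ad,\qquad\mathbb P(E)=\frac a{a+2d},\qquad\mathbb E[\zeta\mid E]=\frac{(a+2d)^2-a^2}3\le3d^2.$$
Define $\tau$ by $\sigma_\tau^2=\min\{\zeta,x\sigma^2\}$. Markov's inequality gives $\mathbb P(\zeta>x\sigma^2\mid E)\le3x$, so
$$g_\tau(d)\ge\frac{ad\,(1-3x)}{a+2d}.$$
Since $t=n^2\sigma_t^2/(1-n\sigma_t^2)$ and $1\le B=n^2a^2$,
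$$\mathbb E\lceil\tau\rceil\le\frac{2adn^2}{1-x}+1\le B':=\frac{n^2a(a+2d)}{1-x}.$$
Here $B'\ge B$. Using $\lceil\tau\rceil$ with probability $B/B'$ shows that
$$G(d,B)\ge\frac{Bd(1-x)(1-3x)}{n^2(a+2d)^2}\ge\frac B{4n^2}\Big(\frac1d-\frac4\sigma-\frac a{d^2}\Big).\tag{B7}$$

Partition $[a,\sigma/3]$ into $K/2$ intervals with common endpoint ratio $e^{2\Lambda/K}$. Place a kink at each midpoint, with weight equal to the length of the interval, and add the reflected kinks. Then
$$\frac{w_l}{|d_l|}=2\tanh\frac\Lambda K,\qquad\sum_lw_l\le\frac{2\sigma}3,\qquad\sum_l\frac{w_l}{d_l^2}\le\frac2a.$$
The last bound uses convexity of $u^{-2}$. By (B7) and symmetry,
$$\sum_lw_l\,G(d_l,B)\ge\frac B{2n^2}\Big(K\tanh\frac\Lambda K-\frac73\Big).$$

On each half-line, $k_u(z)$ is convex in $u$. Hence $f(z)\le\int k_u(z)\,du$. By (A2), every design with $\mathbb ET\le B$ has $\sum_lw_lg_T(d_l)\le B/(2n^2)$. ∎

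### B.4. Proof of Theorem 2

Suppose $\overline V(P)>0$. Take a maximizer $B\ge1$ in (4) and the corresponding design $T^\pm$. With $\rho=\frac12\ln(1+n)+C$,
$$\overline V(P)\le\rho P\sum_lw_l\,g_{T^\pm}(d_l)-c\,\mathbb ET^\pm\le V(\rho P).$$
The same argument with $T^+$ gives a bound used in Section B.7:
$$\overline V(P)\le V^{\rm fold}\big((\tfrac14\ln(1+n)+C)P\big).\tag{B8}$$

For the lower bound, put
$$\Gamma=\sup_{\mathbb ET>0}\frac{\sum_lw_lg_T(d_l)}{\mathbb ET}=\sup_{\mathbb ET\le1}\sum_lw_lg_T(d_l).$$
The equality follows as in Section B.1. We have $V(P)>0$ exactly when $P\Gamma>c$. By Proposition 3, any ratio of $\overline V$ is therefore at least $\sum_lw_l\gamma(d_l)/\Gamma$.

For $n>9$, Theorem 1(ii) with $B=1$ makes this quotient at least $K\tanh(\Lambda/K)-7/3$. Letting $K\to\infty$ proves the formula for $R(n)$. For $n\le9$, use $R(n)\ge1$.

For at most $K$ kinks, the upper bound also uses the ratio $K$ from the first paragraph of Section B.6. The lower bound follows from $\rho\ge1$ and $K\tanh(\Lambda/K)\ge\tanh(1)\min\{K,\Lambda\}$, after rounding $K\ge2$ down to an even number. ∎

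### B.5. Proof of Theorem 3

One lemma shows that each profile $h_m$ is attainable up to a constant. Another shows that these profiles cover every design.

**Lemma 4.** *For each positive integer $m$, there is a design $T_m$ with $\mathbb ET_m\le Cm$ and $g_{T_m}(d)\ge h_m(d)/C$ for all $d$.*

**Proof.** By rounding and mixing with the mirror image, it suffices to find a rule that works for $d\ge0$. If $m\ge n$, use $N$ and Lemma 1.

If $m<n$, let $\eta_m=\inf\{t\ge m:S_t\le t/(2\sqrt m)\}$. Let $\tau=\eta_m$ when $\eta_m\le n$, and let $\tau=N$ otherwise. Since $\tau\ge m$, we have $g_\tau\ge g_m$.

For $d\ge m^{-1/2}$, time inversion and the reflection principle give
$$\mathbb P_d(\eta_m>n)\ge\mathbb P\Big(\frac{W_t}t>-\frac1{2\sqrt m}\text{ for all }t\ge m\Big)=2\Phi(1/2)-1.$$
Lemma 1 then yields $g_\tau(d)\ge g_\infty(d)/C$.

For $m\le t\le n$, the marginal variance of $S_t$ is at most $2t$, so $\mathbb P(\eta_m>t)\le e^{-t/(16m)}$. On $\{\eta_m>n\}$, we have $n\le4mX^2$. Therefore
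$$\mathbb E\tau\le m+16m+4m\,\mathbb E[X^2(2+X^4)]\le Cm.\qquad∎$$

**Lemma 5.** *Let $B$ be a positive integer, let $m_j=4^jB$, and let $T$ be a nonrandomized design with $\mathbb ET\le B$. There are weights $\omega_j\ge0$, $j\ge0$, such that*
$$\sum_j\omega_jm_j\le CB,\qquad g_T(d)\le\sum_j\omega_j\,h_{m_j}(d)\quad\text{for all }d.$$

**Proof.** Weights for different ranges of $d$ may be added. By mirroring, it suffices to treat $d\ge0$.

For $d\ge B^{-1/2}$, we have $g_T(d)\le g_\infty(d)=h_B(d)$. If $B\ge n$, the remaining values satisfy $d<\sigma$. There, (A3) gives $h_B(d)\ge g_n(d)\ge\sigma/C\ge g_T(d)/C$. We may thus assume $B<n$.

*Step 1: kinks with $d\le4\sigma$.* Put $\delta_j=\sqrt{m_j}/n$. Let $J$ be the first index with $\delta_J\ge4\sigma$, so that $m_J\le64n$. By (A3), $h_{m_j}\ge\delta_j/C$ on $[0,\delta_j]$ for $j\le J$.

By (A2), a constant weight $\omega_0$ covers $[0,\delta_0]$. Because $g_T$ is nonincreasing on $[0,\infty)$, the weight $\omega_j=Cg_T(\delta_{j-1})/\delta_j$ covers $[\delta_{j-1},\delta_j]$. Moreover,
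$$\delta_j\,g_T(\delta_{j-1})\le4\int_{\delta_{j-1}/2}^{\delta_{j-1}}g_T(u)\,du.$$
These intervals have disjoint interiors. Since $m_j=n^2\delta_j^2$, (A2) gives $\sum_{j=1}^J\omega_jm_j\le CB$.

*Step 2: reduction for distant kinks.* The remaining range is covered by the sets
$$D_j=[m_j^{-1/2},2m_j^{-1/2})\cap(4\sigma,\infty),\qquad j\ge1.$$
Below, sums run over nonempty $D_j$. These indices satisfy $m_j<n/4$, so $\sum_jm_j\sigma^2\le1$.

On $D_j$ we have $h_{m_j}=g_\infty$, so the weight $\sup_{D_j}g_T/g_\infty$ covers $D_j$. It remains to prove, for every choice of points $z_j\in D_j$, that
$$\sum_jm_j\frac{g_T(z_j)}{g_\infty(z_j)}\le CB.\tag{B9}$$
An information inequality would bound each term separately by $CB$. To bound the sum, we show that each instant of sampling is charged to only boundedly many terms.

*Step 3: a localized information inequality.* Fix $\vartheta$ with $\mathbb E_\vartheta T<\infty$, and let $u>0$. Under $\mathbb P_\vartheta$, the likelihood ratio of $\vartheta+u$ is $L_t=\exp(uW_t-u^2t/2)$. Define
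$$\mathcal O(u,\vartheta)=\mathbb E_\vartheta\int_0^T\mathbf 1\{1\le uW_t-u^2t/2\le2\}\,dt.$$

Let $\Xi(v)$ be the average of $(v-b)^+$ over $b\in[e,e^2]$. Then $\Xi(1)=0$ and $\Xi(v)\ge(v-e^2)^+$. Its derivative is bounded and Lipschitz, and $\Xi''=(e^2-e)^{-1}\mathbf 1_{[e,e^2]}$ almost everywhere.

Apply Itô's formula to $\Xi(L_{T\wedge t})$, using $d\langle L\rangle_t=u^2L_t^2\,dt$, and let $t\to\infty$ by Fatou's lemma. For every $E\in\mathcal F_T$ contained in $\{T<\infty\}$, this gives
$$\mathbb P_{\vartheta+u}(E)-e^2\,\mathbb P_\vartheta(E)\le\mathbb E_\vartheta(L_T-e^2)^+\le Cu^2\,\mathcal O(u,\vartheta).$$

Take $\theta'$ and the variables $\theta^{z_j}$ of Section B.2 to be independent, and put $u_j=\theta^{z_j}-\theta'>0$. Since $1/\psi(4)>e^2$, inequality (B4) implies
$$\frac{g_T(z_j)}{g_\infty(z_j)}\le C\,\mathbb E\big[u_j^2\,\mathcal O(u_j,\theta')\big].\tag{B10}$$

*Step 4: bounded overlap.* Fix $w\in\mathbb R$ and $t>0$. If $u>0$ and $1\le uw-u^2t/2\le2$, then $w>0$ and
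$$u\in[1/w,4/w]\cup[w/t,2w/t].\tag{B11}$$
Indeed, if $u\le w/t$, the expression lies between $uw/2$ and $uw$. Otherwise, its positivity forces $u<2w/t$.

On $E_j=\{\theta^{z_j}\le2z_j\}$, we have $u_j\in[z_j/2,5z_j/2]$, and hence $u_j\sqrt{m_j}\in[1/2,5]$. The numbers $\sqrt{m_j}$ double with $j$. Thus only an absolutely bounded number of these $u_j$ lie in the set (B11), whatever $w$ and $t$ are. For every realization of $\theta'$ and the $\theta^{z_j}$, it follows that
$$\sum_j\mathbf 1_{E_j}\,m_ju_j^2\,\mathcal O(u_j,\theta')\le C\,\mathbb E_{\theta'}T.$$
By (B3), the expectation of this sum is at most $CB$.

Outside $E_j$, we have $u_j\le2(\theta^{z_j}-z_j)+2\sigma$. Using $\mathcal O(u_j,\theta')\le\mathbb E_{\theta'}T$, independence, and (B3), these terms contribute at most $CB\sum_jm_j\sigma^2\le CB$. Together with (B10), this proves (B9). ∎

**Completion of the proof.** Let $C_2\ge1$ serve as the constant in both lemmas, and write $F_m=\sum_lw_lh_m(d_l)$. Lemma 4 gives
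$$V(C_2^2P)\ge C_2(PF_m-cm)\qquad\text{for every }m.$$
Because $V\ge0$, it follows that $H(P)\le V(C_2^2P)$.

Conversely, let $T\ge1$ be nonrandomized. Choose a power of two $B$ with $\mathbb ET\le B\le2\mathbb ET$. In Lemma 5, every $m_j$ is then a power of two, and $\sum_j\omega_j\le C_2$. By (7), $2C_2PF_{m_j}\le H(2C_2P)+cm_j$. Therefore
$$P\sum_lw_lg_T(d_l)\le\sum_j\omega_jPF_{m_j}\le\tfrac12H(2C_2P)+\tfrac12cB\le H(2C_2P)+c\,\mathbb ET.$$
Taking the supremum over $T$ gives $V(P)\le H(2C_2P)$. ∎

### B.6. Proof of Proposition 1

*Part (i).* Nonnegativity of each kink's value and subadditivity of suprema give $\underline V\le V\le\overline V_{\rm eq}$. By scaling,
$$\overline V_{\rm eq}(P)=\frac1K\sum_lv_l(KP,c)\le\underline V(KP).$$
Both ratios follow.

For sharpness, put $\Gamma_0=\max_lw_l\gamma(d_l)$. The indices $\underline V$, $V$, and $\overline V_{\rm eq}$ are positive exactly when $c/P$ is less than $\Gamma_0$, $\Gamma$, and $K\Gamma_0$, respectively.

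The function $\gamma$ is nonincreasing and 1-Lipschitz on $[0,\infty)$, because it is a supremum over $T\ge1$. With $K$ unit-weight kinks in $[0,\epsilon]$, we have $\Gamma/\Gamma_0\ge K\gamma(\epsilon)/\gamma(0)\to K$ as $\epsilon\to0$. With one weight fixed and the others tending to zero, we have $K\Gamma_0/\Gamma\to K$.

*Part (ii).* For each fixed $m_0$,
$$\sup_{m\ge1}\frac{g_m(d)}m\le\max\Big\{g_{m_0}(d),\frac{g_\infty(d)}{m_0}\Big\}.$$
Since $\sigma_{m_0}<\sigma$, we have $g_{m_0}(d)/g_\infty(d)\to0$ as $d\to\infty$. As $m_0$ is arbitrary, the left side is $o(g_\infty(d))$.

Lemma 4 with $m=1$ gives $\gamma(d)\ge g_\infty(d)/C$ for $d\ge1$. The thresholds for $c/P$ at which cPDE and cKG$_*$ stop therefore have an unbounded quotient. ∎

### B.7. Proof of Proposition 2

Mixing a design $T$ equally with its mirror image preserves its cost and gives value at least $\frac12g_T(|d|)$ at every $d$. Thus $V^{\rm fold}(P)\le V(2P)$.

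For the first inequality, we use two-point rearrangement, a standard tool in symmetrization (Brock and Solynin 2000). Write $u\preceq\tilde u$ if, for every $z\ge0$,
$$\max\{u(z),u(-z)\}\le\tilde u(z),\qquad u(z)+u(-z)\le\tilde u(z)+\tilde u(-z).$$
This relation is preserved by nonnegative linear combinations and by adding a common constant. It is preserved by taking positive parts, because $a^++b^+=\max\{0,a,b,a+b\}$. It is also preserved by Gaussian convolution, because
$$(\phi_s*u)(\pm z)=\int_0^\infty\Big\{[\phi_s(z-y)-\phi_s(z+y)]\,u(\pm y)+\phi_s(z+y)\,[u(y)+u(-y)]\Big\}\,dy,$$
and both kernels are nonnegative for $y,z\ge0$.

Restrict designs to a finite horizon $t_0$, and put $s_t=\sigma_{t+1}^2-\sigma_t^2$. The gain from optimal continuation in state $z$ satisfies $u_{t_0}=0$ and
$$u_t(z)=\Big(P\sum_lw_l\sqrt{s_t}\,\psi\big(|z-d_l|/\sqrt{s_t}\big)-c+(\phi_{s_t}*u_{t+1})(z)\Big)^+.$$
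Let $\tilde u_t$ solve the folded recursion. Because $\psi$ is decreasing, each term in the sum is $\preceq$ its folded counterpart. Backward induction gives $u_0(0)\le\tilde u_0(0)$. For every design, $Z_{T\wedge t_0}\to Z_T$ in $L^1$. Letting $t_0\to\infty$ therefore yields $V\le V^{\rm fold}$.

Finally, suppose that $V^{\rm fold}(P)\le V(\rho P)$ always holds. Then (B8) implies $R(n)\le\rho(\frac14\ln(1+n)+C)$. Theorem 2 and $n\to\infty$ force $\rho\ge2$. ∎
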